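# Pseudoweight Layers and the Critical Behavior of LP Decoding in Regular LDPC Code Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The onset of failure of linear-programming (LP) decoding is determined, up to constant factors, for $(j,k)$-regular low-density parity-check (LDPC) code ensembles with $3\le j<k$. Suppose that the noise level exceeds the LP threshold by a small fixed $\delta$ and that the block length tends to infinity. Then the $\ell_1$ distance per bit between the LP output and the transmitted codeword has order $(\log(1/\delta))^{-\kappa}$. Here $\kappa=\log(k-1)/(2\log(j-1))$ on the Gaussian channel, and $\kappa=\log(k-1)/\log((j-1)(k-1))$ on the binary symmetric channel. In particular, this distance is continuous at the threshold. For the same ensembles and channels, the decoding thresholds associated with graph covers of degree $M$ converge to the LP threshold as $M\to\infty$, and no finite $M$ attains it. Rounding the LP output and decoding again strictly increases the threshold.

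## I. Introduction

An LP decoder [2] fails when a pseudocodeword has lower cost than the transmitted codeword. Pseudocodewords are projections of codewords in finite covers of the Tanner graph [3], so they fall into layers indexed by the cover degree $M$. In [1], Flanagan studied the ensemble pseudoweight distribution on the additive white Gaussian noise (AWGN) channel one layer at a time, letting the block length $n$ grow with $M$ fixed. He observed that this order of limits hides the canonical completions of [3], whose pseudoweight is sublinear in $n$. This raises two questions. Do layers of bounded degree account for the threshold of the decoder? And what do the pseudocodewords that first cause failure look like?

Lower bounds on the LP threshold of regular codes were obtained in [4]–[7], and upper bounds in [8]. The effects of spatial coupling and of redundant checks were studied in [9] and [10]. These works do not determine how the decoder's error grows just beyond the threshold. For sum-product decoding with $j\ge3$, density evolution shows that the bit error rate jumps at the threshold [11].

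In this paper we show that the $\ell_1$ error of the LP decoder has no jump, and we find its order of growth. We treat every $(j,k)$-regular ensemble with $3\le j<k$, on the AWGN channel and on the binary symmetric channel (BSC). The pseudocodewords that first cause failure have linear support but very small average entry, so they require covers of large degree. Bounded layers therefore approximate the LP threshold arbitrarily well, but never exactly.

The proof compares the optimal LP value with the mass of the optimizer through a recursion on the infinite tree. It draws on local limits of random linear programs [12], convex min-sum messages [13], and the exponential-moment recursions of [5], [6]. Other borrowed ideas are credited where they are used.

## II. Preliminaries and Notation

Fix $3\le j<k$, and put
$$p=j-1,\qquad q=k-1,\qquad \theta=\frac{\log p}{\log q}\in(0,1).$$
Logarithms are natural, and $t^{\pm}=\max(\pm t,0)$. The letters $c,C$ denote positive constants that may change from line to line. "W.h.p." means with probability tending to one as $n\to\infty$, all other parameters being fixed.

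Consider a Tanner graph with $n$ variable nodes of degree $j$ and check nodes of degree $k$. We write $\mathcal N(\cdot)$ for neighborhoods. The *fundamental cone* $\mathcal K$ consists of the vectors $x\ge0$ such that
$$x_i\le\sum_{l\in\mathcal N(v)\setminus\{i\}}x_l\qquad\text{for every check }v\text{ and every }i\in\mathcal N(v).$$
The *fundamental polytope* $\mathcal P$ consists of the $x\in[0,1]^n$ such that $\sum_{i\in S}x_i-\sum_{i\in\mathcal N(v)\setminus S}x_i\le|S|-1$ for every check $v$ and every $S\subseteq\mathcal N(v)$ of odd size [2]. Put $\mathcal Q=\mathcal K\cap[0,1]^n$. Since $\frac23|S|\le|S|-1$ for $|S|\ge3$,
$$\tfrac23\mathcal Q\subseteq\mathcal P\subseteq\mathcal Q.\tag{1}$$
The maps $t\mapsto\min(t,T)$ and $t\mapsto\lceil t\rceil$ are nondecreasing and subadditive. Applied to every entry, they therefore preserve $\mathcal K$.

**Definition 1** ([1]). An $M$-cover replaces each node by $M$ copies, and each edge by a perfect matching between the corresponding copies. An integer vector $z$ is a *degree-$M$ pseudocodeword* if some codeword of some $M$-cover has exactly $z_i$ ones among the copies of $i$, for every $i$. Its *AWGN-pseudoweight* is $w(z)=\|z\|_1^2/\|z\|_2^2$.

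Every degree-$M$ pseudocodeword satisfies $z/M\in\mathcal P$ [3]. In the other direction we have the following.

**Proposition 1.** If $x\in\mathcal Q$ and $N=\lfloor M/k\rfloor$, then $z_i=2\lceil Nx_i\rceil$ defines a degree-$M$ pseudocodeword.

*Proof.* At each check, the entries of $z$ have an even sum of at most $2M$, and none exceeds half of the sum. Subtracting one from the two largest entries preserves these properties. Hence the local vector is a sum of $M$ binary vectors of weight $0$ or $2$. Assign these vectors to the copies of the check. Label $z_i$ copies of each variable $i$ with a one, and choose matchings that respect the labels. ∎

The ensemble $\mathcal M_n$ is obtained by matching sockets uniformly at random, conditioned on there being no double edge. This event has probability bounded away from zero. We use two standard properties, which hold w.h.p. [11, Chs. 3 and 8].

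- **(E1)** For each fixed $R$, the depth-$R$ neighborhoods of all but $o(n)$ nodes are trees.
- **(E2)** For some $\alpha=\alpha(j,k)>0$, every set $S$ of at most $\alpha n$ variables has $|\mathcal N(S)|\ge\frac35j|S|$.

The next statement is a quantitative form of the property called asymptotic strength in [10]. The proof adapts the collision count of [14].

**Proposition 2.** Under (E2) there are $r>1$ and $C$ such that every $x\in\mathcal K$ satisfies
$$\frac1n\sum_ix_i^r\le C\Big(\frac{\|x\|_1}{n}\Big)^r.$$
Consequently, any set of at most $cn$ coordinates carries less than half of the mass of a nonzero $x\in\mathcal K$. In particular, such an $x$ has more than $cn$ nonzero entries.

*Proof.* Order the variables so that $x_1\ge x_2\ge\cdots$, and put $\Sigma(t)=\sum_{i\le t}x_i$. Call an edge *first* if its variable has the smallest index in its check, and *late* otherwise. For $t\le\alpha n$, the variables $1,\dots,t$ have at most $\frac25jt$ late edges. Give each edge the value of its variable as weight. By partial summation, these late edges weigh at most $\frac25j\Sigma(t)$, so the first edges at the same variables weigh at least $\frac35j\Sigma(t)$.

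Suppose that $10kt\le\alpha n$, and sum the cone inequalities of those first edges. The right-hand sides contain only late edges. At most $jkt$ of them have index above $10kt$, and each of these weighs at most $\Sigma(10kt)/(10kt)$. Thus
$$\tfrac35j\Sigma(t)\le\big(\tfrac25+\tfrac1{10}\big)j\Sigma(10kt).$$
Iteration gives $tx_t\le\Sigma(t)\le C(t/n)^a\|x\|_1$ with $a=\log(6/5)/\log(10k)$. Any $r\in(1,1/(1-a))$ now works. The consequences follow from Hölder's inequality. ∎

By symmetry we assume that the zero codeword is sent [2]. The costs $\lambda_i$ are the log-likelihood ratios, rescaled as follows.

- On the AWGN channel with inputs $\pm1$ and noise standard deviation $\sigma$, we take $\lambda_i=1/\sigma+g_i$, with $g_i$ independent standard Gaussians.
- On the BSC with crossover probability $\sigma<1/2$, we take $\lambda_i=-1$ with probability $\sigma$, and $\lambda_i=1$ otherwise.

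An *LP output* $\hat x$ is any minimizer of $\lambda\cdot x$ over $\mathcal P$. LP decoding *succeeds* if zero is the only minimizer.

## III. Critical Behavior of the Regular LDPC Code Ensemble

We first attach a threshold to each layer.

**Definition 2.** The *degree-$M$ threshold* $\sigma_M$ is the supremum of the noise levels at which, w.h.p., every nonzero degree-$M$ pseudocodeword $z$ satisfies $\lambda\cdot z>0$.

Thus $\sigma_1$ is the maximum-likelihood threshold. The costs can be coupled so that they decrease with $\sigma$, so the probability in this definition is monotone in $\sigma$. Put
$$\kappa=\begin{cases}1/(2\theta)&\text{on the AWGN channel,}\\ 1/(1+\theta)&\text{on the BSC,}\end{cases}\qquad\qquad L(\delta)=\big(\log(1/\delta)\big)^{-\kappa}.$$

**Theorem 1.** Let $3\le j<k$, and consider the ensemble $\mathcal M_n$ on the AWGN channel or on the BSC. There are positive constants $\sigma^*,\delta_0,c,C,M_0$, depending only on $j$, $k$ and the type of channel, with the following properties.

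**(a)** LP decoding succeeds w.h.p. if $\sigma<\sigma^*$, and fails w.h.p. if $\sigma>\sigma^*$.

**(b)** Let $\sigma=\sigma^*+\delta$ with $0<\delta\le\delta_0$. Then w.h.p. every LP output satisfies
$$c\,L(\delta)\le\frac{\|\hat x\|_1}{n}\le C\,L(\delta).$$
The upper bound holds for every $x\in\mathcal P$ with $\lambda\cdot x\le0$.

**(c)** The layer thresholds satisfy
$$\sigma_M\ge\sigma^*+e^{-CM^{1/\kappa}}\quad(M\ge1),\qquad\quad\sigma_M\le\sigma^*+\frac{C(\log M)^\kappa}{M}\quad(M\ge M_0).$$
Moreover, in the setting of (b) and for fixed $M\ge C/(\delta L(\delta))$, there is w.h.p. a degree-$M$ pseudocodeword $z$ with $\lambda\cdot z<0$ and $w(z)\ge cn$.

Part (a) serves to identify the threshold, and the main assertion is (b). The proof occupies the rest of this section. Its central step shows that the optimal gain per bit $\Phi$ and the mass per bit $\rho$ of the optimizer are related by $\log(1/\Phi)=\Theta(\rho^{-1/\kappa})$.

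### A. A regularized linear program

For a real shift $h$, put $\gamma_i=\lambda_i+h$ and
$$\Phi_n(\sigma,h)=\frac1n\max_{x\in\mathcal Q}(-\gamma\cdot x).$$
For $0<\epsilon\le1$, let $x$ be the minimizer over $[0,1]^n$ of
$$\mathcal E(x)=\sum_i\Big(\gamma_ix_i+\frac\epsilon2x_i^2\Big)+\sum_v\psi_v(x),\qquad\psi_v(x)=\frac1{2\epsilon}\sum_{i\in\mathcal N(v)}\bigg[\Big(x_i-\sum_{l\in\mathcal N(v)\setminus\{i\}}x_l\Big)^+\bigg]^2.$$
At most one cone inequality of a check $v$ can be violated. Write its violation as $\epsilon y_v$, with $y_v=0$ if there is none. Then $\partial_i\psi_v$ equals $y_v$ at the violating variable and $-y_v$ at the other neighbors of $v$.

Put $\nu_i=(\partial_i\mathcal E(x))^-$. At the minimizer, a negative derivative forces $x_i=1$ and a positive derivative forces $x_i=0$. Summing $x_i\partial_i\mathcal E$ over $i$ therefore gives
$$\sum_i\nu_i=-\gamma\cdot x-\epsilon\|x\|_2^2-2\sum_v\psi_v(x).\tag{2}$$
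Summing $\partial_i\mathcal E$ over $i$, and using (2), gives
$$(k-2)\sum_vy_v\le2\|\gamma\|_1+n.\tag{3}$$

Let $\mathcal T(x)$ be the vector $x-\tau\nabla\mathcal E(x)$ with its entries clipped to $[0,1]$. The gradient is Lipschitz and $\epsilon$-strongly monotone. For small $\tau$, the map $\mathcal T$ therefore contracts Euclidean distances by a factor $\zeta=\zeta(j,k,\epsilon)<1$. Its iterates $x^{(t)}$, started from zero, satisfy
$$\|x^{(t)}-x\|_2^2\le\zeta^{2t}n,\qquad\|x^{(t+1)}-x^{(t)}\|_2^2\le\zeta^{2t}n.$$

The same iteration is defined on the infinite $(j,k)$-regular tree with independent costs. There, $\mathcal T$ contracts the distance between any two configurations whose difference is square-summable. Let $o$ be a variable node of the tree. Each iterate is a local function of the costs, so (E1) gives $\mathbb E(x_o^{(t+1)}-x_o^{(t)})^2\le\zeta^{2t}$. The iterates on the tree thus converge almost surely, in every coordinate, to a fixed point that we also call $x$.

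On the finite graph, the averages of $x_i$, $x_i^2$, $\gamma_ix_i$, $\nu_i$, $y_v$ and $\psi_v$ converge in probability to their expectations on the tree. This follows by replacing $x$ with $x^{(t)}$ and applying the law of large numbers. We write
$$\rho_\epsilon=\mathbb E\,x_o,\qquad\bar\nu_\epsilon=\mathbb E\,\nu_o,$$
and $o_\epsilon(1)$ for a deterministic quantity that vanishes as $\epsilon\to0$.

**Lemma 1.** The sequence $\Phi_n(\sigma,h)$ converges in probability to a constant $\Phi(\sigma,h)$, and $\bar\nu_\epsilon\to\Phi(\sigma,h)$ as $\epsilon\to0$. Moreover, w.h.p. there is $x'\in\mathcal Q$ for which $-\gamma\cdot x'/n$, $\|x'\|_1/n$ and $\|x'\|_2^2/n$ are within $o_\epsilon(1)$ of $\Phi$, $\rho_\epsilon$ and $\mathbb E\,x_o^2$, respectively.

*Proof.* W.h.p. $\|\gamma\|_2^2\le Cn$. Since $\mathcal E(x)\le\mathcal E(0)=0$, the squared violations sum to at most $C\epsilon n$. Fix an integer $R$, and let $B$ be the set of variables adjacent to a check with violation above $q^{-R}$. Then $|B|\le C\epsilon q^{2R}n$.

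Let $2d_i$ be the distance from $i$ to $B$, and put $e_i=q^{-\min(d_i,R)}$. This is a truncated canonical completion [3]. It lies in $\mathcal K$, because its entries at any check differ by a factor of at most $q$. Adding $e$ to $x$ repairs the violations above $q^{-R}$, and adding $q^{-R}\mathbf 1$ repairs the others. Hence
$$x'=\min(\mathbf 1,\ x+e+q^{-R}\mathbf 1)\in\mathcal Q,\qquad\|x'-x\|_1\le2q^{-R}n+(jk)^R|B|.$$
If $R$ grows slowly as $\epsilon\to0$, this bound is $o_\epsilon(1)n$. By the Cauchy–Schwarz inequality, so is $|\gamma\cdot(x'-x)|$.

Put $V_\epsilon=-\mathbb E\,\gamma_ox_o$ and $P_\epsilon=(j/k)\mathbb E\,\psi_v$. Testing $x'$ in the linear program, and testing the optimizer of the linear program in $\mathcal E$, gives w.h.p.
$$V_\epsilon-o_\epsilon(1)\le\Phi_n\le V_\epsilon-P_\epsilon+\epsilon.$$
Thus $P_\epsilon\to0$, and $V_\epsilon$ and $\Phi_n$ have a common limit $\Phi$. By (2), $\bar\nu_\epsilon$ has the same limit. ∎

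The function $\Phi$ is nonnegative, and it is convex, nonincreasing and $1$-Lipschitz in $h$. Coupling the costs shows that it is locally Lipschitz in $\sigma$.

### B. The threshold

For $\sigma<\sigma'$ we have
$$\Phi(\sigma',0)\ge\tfrac12\Phi(\sigma,-h),\qquad h=\begin{cases}1/\sigma-1/\sigma'&\text{(AWGN)},\\(\sigma'-\sigma)/(1-\sigma')&\text{(BSC)}.\end{cases}\tag{4}$$
On the AWGN channel the two cost distributions coincide. On the BSC we trade noise for a shift, as in [9]. Reset each cost independently to $-1$ with probability $t=(\sigma'-\sigma)/(1-\sigma)\le\frac12$. The new costs have noise level $\sigma'$ and conditional mean $(1-t)(\lambda-h\mathbf 1)$. Testing the optimizer for $\lambda-h\mathbf 1$ proves (4).

Define $\sigma^*=\inf\{\sigma:\Phi(\sigma,0)>0\}$.

*Proof of Theorem 1(a).* For small $\sigma$, Proposition 2 and Hölder's inequality show that w.h.p. $\lambda\cdot x>0$ on $\mathcal K\setminus\{0\}$. Hence $\sigma^*>0$. Following [8], put $x_i=1$ if $\lambda_i<0$ and $x_i=1/q$ otherwise. This vector lies in $\mathcal Q$, so $\Phi(\sigma,0)\ge\mathbb E\lambda_o^--\mathbb E\lambda_o^+/q$. Therefore $\sigma^*$ is finite, and $\sigma^*\le1/k$ on the BSC.

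If $\sigma>\sigma^*$, then $\Phi(\sigma,0)>0$ by (4), and LP decoding fails w.h.p. by (1).

If $\sigma<\sigma^*$, then (4) gives $\Phi(\sigma,-h)=0$ for some $h>0$. Suppose that $x\in\mathcal K$ has $\|x\|_1=n$ and $\lambda\cdot x\le0$. For $1<r_1<r$, Proposition 2 gives $\sum_i((x_i-T)^+)^{r_1}\le CT^{r_1-r}n$. By Hölder's inequality there is a constant $T$ such that, w.h.p., every such $x$ satisfies
$$(\lambda-h\mathbf 1)\cdot\min(x,T\mathbf 1)\le-hn/2.$$
This forces $\Phi_n(\sigma,-h)\ge h/(2T)$, an event of vanishing probability. ∎

By continuity, $\Phi(\sigma^*,0)=0$. From now on, $(\sigma,h)$ lies in a small closed square $U$ centered at $(\sigma^*,0)$, and all constants are uniform in $(\sigma,h)\in U$ and in $\epsilon$.

On the AWGN channel we choose $U$ so that $\mathbb E\gamma_o\ge0$. On the BSC we choose it so that $q\sigma<1$ and $\ell:=1-h\in[\frac12,\frac32]$; the two costs are then $-\ell$ and $2-\ell$. For $s\ge0$ we have
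$$\mathbb E\,e^{-s\gamma_o}\le e^{\Lambda(s)},\qquad\Lambda(s)=\begin{cases}s^2/2&\text{(AWGN)},\\2s&\text{(BSC)}.\end{cases}$$

### C. A recursion on the tree

For an edge $(v,i)$ of the tree, its *branch* is the component containing $v$ after $i$ is deleted. Hold the variable $i$ at a value $\xi\in[0,1]$, and let $\mathcal T$ act on the variables of the branch. By the contraction principle, there is a unique fixed point $x^\xi$ at finite Euclidean distance from the restriction of $x$. Define the *message*
$$b_{v\to i}(\xi)=\partial_i\psi_v(x^\xi).$$
For each of the $q$ children $l\in\mathcal N(v)\setminus\{i\}$, define
$$a_l(\xi)=\gamma_l+\epsilon\xi+\sum_{v'\in\mathcal N(l)\setminus\{v\}}b_{v'\to l}(\xi),\qquad X_l(f)=\max\{\xi\in[0,1]:a_l(\xi)\le f\},$$
with $\max\emptyset=0$. Thus $a_l$ is a marginal cost, and $X_l(f)$ is the value that $l$ takes when it is paid $f$ per unit. Define $a_o$ in the same way, using all $j$ messages into $o$. We write $b$ for $b_{v\to i}$.

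**Lemma 2.**

1. The message $b$ is bounded, continuous and nondecreasing. It is almost surely a function of the costs in its branch, and this function is the same for every branch.
2. For $f\ge0$, we have $b(\xi)\le f$ if and only if $\xi\le\sum_lX_l(f)+\epsilon f$.
3. If $b(\xi)<0$, then $\xi<1$ and $a_l(\xi)\le b(\xi)$ for some child $l$.
4. For $\xi>0$, we have $x_o\ge\xi$ if and only if $a_o(\xi)\le0$. Also $\nu_o=a_o(1)^-$.
5. For $F>0$, we have $\mathbb P(b(\xi)\le-F)\,\mathbb P(b(\xi)\ge F)\le C/F$.

*Proof.* We have $|b|\le1/\epsilon$, and contraction makes $x^\xi$ Lipschitz in $\xi$. Pair $x^\xi-x^{\xi'}$ with the difference of the gradients of the branch energy, including the coordinate $i$. The sum converges absolutely and is nonnegative by convexity. By the fixed-point conditions, every free coordinate contributes a nonpositive term. Hence $(b(\xi)-b(\xi'))(\xi-\xi')\ge0$.

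Now resample finitely many costs outside the branch. By contraction, the iterates $x^{(t)}$ change by vectors of uniformly bounded Euclidean norm, so $x$ changes by a square-summable vector. By uniqueness, $x^\xi$ does not change. Conditionally on the costs inside the branch, Kolmogorov's zero-one law shows that $b$ is constant. The construction commutes with automorphisms of the tree, which completes item 1. In particular, messages from disjoint branches are independent.

By uniqueness, the restriction of $x^\xi$ to a branch below $l$ is the fixed point of that branch with $l$ held at $x_l^\xi$. The fixed-point condition at $l$ therefore reads $x_l^\xi=X_l(-\partial_l\psi_v(x^\xi))$. There are three cases.

- If $i$ violates its inequality, then $b(\xi)=y>0$ and $\xi=\sum_lX_l(y)+\epsilon y$.
- If nothing is violated, then $b(\xi)=0$ and $\xi\le\sum_lX_l(0)$.
- If a child $l$ violates its inequality, then $b(\xi)=-y<0$ and $\xi<X_l(-y)\le X_l(0)$.

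Since $\sum_lX_l(f)+\epsilon f$ is strictly increasing, items 2 and 3 follow. The same reasoning at $o$ gives item 4.

Finally, suppose that two messages into $o$ satisfy $b_{v\to o}(\xi)\le-F$ and $b_{v'\to o}(\xi)\ge F$. By monotonicity, one of them has absolute value at least $F$ at $x_o$. Since $|b_{v\to o}(x_o)|=y_v$, and $\mathbb E\,y_v\le C$ by (3), item 5 follows from independence and Markov's inequality. ∎

Items 2 and 3 imply, whenever the arguments lie in $(0,1]$,
$$b(\xi)\le\max\{0,\ \min_la_l(\xi)\},\qquad b(2q\xi)\ge\min\{\xi/\epsilon,\ \min_la_l(\xi)\}.\tag{5}$$
Put $G(s,\xi)=\mathbb E\,e^{-sb(\xi)}$. Item 3 and independence give
$$\mathbb E\big[e^{-sb(\xi)};\ b(\xi)<0\big]\le q\,e^{\Lambda(s)}G(s,\xi)^p.\tag{6}$$

In Subsections D and E we write $\rho=\rho_\epsilon$ and assume that
$$\epsilon\le c_0\rho^2,\tag{7}$$
where $c_0$ is a small constant, chosen after all the others.

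### D. An upper bound on the gain

We first show that it is expensive to hold a variable far above the mean level $\rho$.

**Lemma 3.** For every $A>0$ there is $K\ge1$ such that, if $c_0$ is small enough, $G(1,\xi)\le e^{-A}$ for all $\xi\in[K\rho,1]$.

*Proof.* Choose an integer $B\ge1$ with $4e^{-B}\le\min(e^{-A},1/(32q))$. We first show that, for large $K$,
$$\mathbb P(b(\xi)\le B)\le e^{-B}\qquad(K\rho\le\xi\le1).\tag{8}$$
Markov's inequality gives $\mathbb P(x_o\ge\xi)\le1/K$. On the AWGN channel, (8) follows at once from
$$\mathbb P(b(\xi)\le B)^j\ \mathbb P(\gamma_o\le-jB-1)\le\mathbb P(x_o\ge\xi).$$

On the BSC, put $f_*=\ell/(p-1)$, and fix $\omega\in(0,f_*]$ and $\eta>0$. Suppose that $0\le f\le f_*-\omega$ and $\epsilon\le\omega/2$. If a child has cost $-\ell$ and all its incoming messages are at most $f$ at $\xi$, then $a_l(\xi)\le f-\omega/2$. By (5),
$$\mathbb P\big(b(\xi)\le(f-\omega/2)^+\big)\ge\sigma\,\mathbb P(b(\xi)\le f)^p.$$
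Iterate this $\lceil3/\omega\rceil$ times, and note that $\mathbb P(x_o\ge\xi)\ge\sigma\,\mathbb P(b(\xi)\le0)^j$. It follows that there is $K'=K'(\omega,\eta)\ge1$ with
$$\mathbb P(b(\xi)\le f_*-\omega)\le\eta\qquad(K'\rho\le\xi\le1).\tag{9}$$

Define integers on branches by $N_0=0$ and
$$N_{r+1}=\min_l\Big(\mathbf 1\{\gamma_l>0\}+\sum_{v'}N_r^{(v'\to l)}\Big).$$
Then $N_r\le p^r$. Keeping only one term of each sum shows that $N_r$ is at least the smallest number of positive costs on one of $q^r$ paths, each with $r$ variables. Hence $\mathbb P(N_r\le B)\le q^rr^B\sigma^{r-B}$. Since $q\sigma<1$, we can fix $r\ge1$ so that this is at most $e^{-B}/2$.

Apply (9) with $\omega=p^{-r}/2$ and $\eta=(pq)^{-r}e^{-B}/2$. Except with probability $e^{-B}/2$, all $(pq)^r$ messages at depth $r$ exceed $f_*-\omega$ at $\xi$. For small $c_0$ we also have $\xi/\epsilon\ge f_*+2p^r$. Since $pf_*-\ell=f_*$, repeated use of the second inequality in (5) gives
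$$b((2q)^r\xi)\ge f_*+2N_r-p^r\omega.$$
The right side exceeds $B$ when $N_r>B$. This proves (8) with $K=(2q)^rK'$.

For either channel, (6) and (8) now give
$$G(1,\xi)\le2e^{-B}+8q\,G(1,\xi)^p\qquad(K\rho\le\xi\le1).$$
This excludes the value $G(1,\xi)=4e^{-B}$. At $\xi=1$ the message is nonnegative, so $G(1,1)\le2e^{-B}$. By continuity in $\xi$, we have $G(1,\xi)<4e^{-B}$ on the whole interval. ∎

**Lemma 4.** We have $\mathbb E\,x_o^2\le C\rho^2$ and $\bar\nu_\epsilon\le C\exp(-c\rho^{-1/\kappa})$.

*Proof.* Choose an integer $t_1>k$ such that
$$(1-k/t)^2\big(t^\theta+\sqrt p\,t^{\theta/2}\big)\ge t^\theta+\tfrac54t^{\theta/2}\qquad(t>t_1).$$
Choose $D\ge\max(3/\theta,\,5+\log(4q))$ such that $\frac D4t^{\theta/2}\ge2+\log(4t^q)$ for all $t\ge1$. Apply Lemma 3 with $A=2Dt_1+\log(16q)$, and put $\Delta=K\rho$ and $T=1/\Delta$. If $T^{1-\theta}<t_1$, then $\rho\ge c$, and both assertions follow from $x_o\le1$ and $\nu_o\le\gamma_o^-$. Assume therefore that $T^{1-\theta}\ge t_1$.

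Put $u=T^{\theta-1}$ on the AWGN channel and $u=1/t_1$ on the BSC. Define
$$s(t)=\max(1,ut),\qquad\mu(t)=2+\tfrac12T^{\theta-1}t,\qquad\varphi(t)=D(t^\theta+t^{\theta/2})-T^{\theta-1}t.$$
For $1\le t\le T$ and $0\le s\le s(t)$,
$$\Lambda(s)\le s\mu(t),\qquad\varphi(t)-\mu(t)\ge(D-4)t^\theta.\tag{10}$$
We prove by induction on the integer $t\in[1,T]$ that
$$G(s,t\Delta)\le e^{-s\varphi(t)}\qquad(0\le s\le s(t)).\tag{11}$$
By Jensen's inequality it suffices to treat $s\ge1$. For $t\le t_1$ we have $s(t)=1$ and $\varphi(t)\le A$, so Lemma 3 applies.

Let $t>t_1$, $1\le s\le s(t)$ and $f=b(t\Delta)$. The event $f>\Delta/\epsilon$ contributes at most $\frac14e^{-s\varphi(t)}$ to $G(s,t\Delta)$, because $\Delta/\epsilon\ge T/c_0$ and $\varphi(t)\le2DT$.

Suppose that $0\le f\le\Delta/\epsilon$. Lemma 2 gives $\sum_lX_l(f)\ge(t-1)\Delta$. Hence there are integers $t_l\ge0$ with sum $t'=t-k$ such that $a_l(t_l\Delta)\le f$ whenever $t_l\ge1$. With $s_l=st_l/t$, we obtain
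$$sf\ge\sum_ls_l\,a_l(t_l\Delta),\qquad s_l\le s(t_l).$$
Put $\chi=p\varphi-\mu$. For fixed integers $t_l$, independence, (10) and the induction hypothesis give
$$\mathbb E\exp\Big(-\sum_ls_l\,a_l(t_l\Delta)\Big)\le\exp\Big(-\frac st\sum_lt_l\,\chi(t_l)\Big).$$
The function $y\mapsto y\chi(y)$ is convex on $[0,T]$, since its second derivative is at least $pD\theta y^{\theta-1}-(2p+1)T^{\theta-1}\ge0$. Using $q^\theta=p$ and $p+\frac12\le q$, we get
$$\begin{aligned}\frac1t\sum_lt_l\,\chi(t_l)&\ge\frac{t'}t\,\chi(t'/q)\\&\ge D(1-k/t)^2\big(t^\theta+\sqrt p\,t^{\theta/2}\big)-T^{\theta-1}t-2\\&\ge\varphi(t)+\log(4t^q).\end{aligned}$$
There are at most $t^q$ choices of the integers $t_l$. This case therefore also contributes at most $\frac14e^{-s\varphi(t)}$.

The case $f<0$ is covered by (6). Since $p\ge2$, the function $H(s)=e^{\Lambda(s)}G(s,t\Delta)$ satisfies
$$H(s)\le\tfrac12e^{\Lambda(s)-s\varphi(t)}+qH(s)^p\qquad(1\le s\le s(t)).$$
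By (10), the first term is below $1/(4q)$, so $H(s)$ cannot equal $1/(2q)$. Lemma 3 gives $H(1)<1/(2q)$. By continuity in $s$, we have $H(s)<1/(2q)$ throughout. Then $qH(s)^p\le H(s)/2$, and (11) follows.

By (10) and (11),
$$\mathbb E\,e^{-sa_o(t\Delta)}\le e^{-st^\theta}\qquad(0\le s\le s(t)).$$
Taking $s=1$ gives $\mathbb P(x_o\ge t\Delta)\le e^{-t^\theta}$, whence $\mathbb E\,x_o^2\le C\Delta^2$. For $t=\lfloor T\rfloor$ and $s=s(t)$, we have $\nu_o\le a_o(t\Delta)^-\le e^{-sa_o(t\Delta)}$. Therefore $\bar\nu_\epsilon\le\exp(-uT^{1+\theta}/4)$, which is the claimed bound for each channel. ∎

### E. A matching lower bound

On the AWGN channel we need to know that almost every branch can supply a positive amount at bounded price. The next lemma excludes the alternative, in which a fixed proportion of the branches cannot do so. Its proof combines the two-copy test of [15] with the correlation interpolation of [16].

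Let $O$ be an event determined by the costs in a branch. Let $O_{v'\to l}$ denote the same event for each of the $pq$ branches immediately below it, and put
$$\Gamma(O)=\bigcup_l\bigcap_{v'}O_{v'\to l}.$$

**Lemma 5.** Suppose that the costs are Gaussian and that $\eta\le\mathbb P(O)\le1-\eta$, where $\eta>0$. Then
$$\mathbb P\big(O\,\triangle\,\Gamma(O)\big)\ge\eta':=\tfrac1{18}\big(\eta(1-\eta)\big)^{pq}.$$

*Proof.* Let $\tilde g=tg+\sqrt{1-t^2}\,g'$, where $g'$ is an independent copy of $g$. For an event $E$, write $\tilde E$ for the same event evaluated on $\tilde g$. By the Hermite expansion, the correlation coefficient of $\mathbf 1_O$ and $\mathbf 1_{\tilde O}$ increases continuously from $0$ to $1$ on $0\le t\le1$. Choose $t$ so that it equals $\frac12$, and put
$$J(E)=\operatorname{Var}(\mathbf 1_E)-2\operatorname{Cov}(\mathbf 1_E,\mathbf 1_{\tilde E}).$$
Then $J(O)=0$, and $|J(E)-J(E')|\le9\,\mathbb P(E\triangle E')$ for all events $E,E'$.

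Expand $\mathbf 1_{\Gamma(O)}$ in products of the standardized indicators of the $pq$ independent events $O_{v'\to l}$, with coefficients $\hat\Gamma_S$. Then
$$J(\Gamma(O))=\sum_{S\ne\emptyset}\hat\Gamma_S^2\,\big(1-2^{1-|S|}\big).$$
Since $\mathbf 1_{\Gamma(O)}=1-\prod_l\big(1-\prod_{v'}\mathbf 1_{O_{v'\to l}}\big)$, the square of the top coefficient is $(\mathbb P(O)(1-\mathbb P(O)))^{pq}$. Hence $J(\Gamma(O))\ge\frac12(\eta(1-\eta))^{pq}$. ∎

**Lemma 6.** We have $\bar\nu_\epsilon\ge\exp(-C\rho^{-1/\kappa})$.

*Proof.* Lemma 4 and the Paley–Zygmund inequality give $\mathbb P(x_o\ge\rho/2)\ge c_1>0$. On this event, some message into $o$ satisfies $b(\rho/2)\le-\gamma_o/j$.

*The BSC.* Here $\mathbb P(b(\rho/2)\le\ell/j)\ge c_1/j$. Let $r$ be the least integer with $q^r\rho\ge2$. Require that $o$ and the first $r$ generations of variables below it all have cost $-\ell$. Require also that every message into generation $r$ from below satisfies $b(\rho/2)\le\ell/j$. These are $O((pq)^r)=O(\rho^{-1-\theta})$ independent conditions, each of probability at least $c$.

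For $\epsilon\le\ell/j$, every variable in generation $r$ then has $X_l(0)\ge\rho/2$. By item 2 of Lemma 2, this lower bound is multiplied by $q$ in each generation towards $o$, until it reaches $1$. All messages into $o$ therefore satisfy $b(1)\le0$, and $\nu_o\ge\ell-\epsilon\ge\frac14$. This proves the claim.

*The AWGN channel, first step.* Fix a small constant $\eta\le c_1/(2j)$, to be specified in the second step, and let $\eta'$ be as in Lemma 5. Fix an integer $R>4/\eta'$ and a large constant $F_0$. Define
$$\xi_r=\tfrac12\rho\,(2q)^{-r},\qquad F_r=j^rF_0,\qquad O_r=\{b(\xi_r)\le F_r\}.$$
The events $O_r$ increase with $r$, and $\mathbb P(O_0)\ge c_1/(2j)$ for large $F_0$. By (7), we may assume that $F_R<\xi_R/\epsilon$.

Fix $1\le r\le R$. Exclude the event that some child has $|\gamma_l|>F_0-1$, or has two incoming messages whose values at $\xi_r$ are at most $-F_0$ and at least $F_0$, respectively. By item 5 of Lemma 2, this event has probability at most $\eta'/2$ for large $F_0$. Outside it,
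$$O_{r-1}\subseteq\Gamma(O_r)\subseteq O_{r+1}.$$
Indeed, on $O_{r-1}$, (5) provides a child with $a_l(\xi_r)\le F_{r-1}$. An incoming message above $F_r$ would give $a_l(\xi_r)>F_r-pF_0\ge F_{r-1}$, so there is none. On $\Gamma(O_r)$, some child has $a_l(\xi_r)\le F_0+pF_r\le F_{r+1}$, and (5) gives $O_{r+1}$.

If $\mathbb P(O_R)\le1-\eta$, Lemma 5 would yield $\mathbb P(O_{r+1})-\mathbb P(O_{r-1})\ge\eta'/2$ for all $1\le r\le R$. These differences sum to at most $2$, contradicting the choice of $R$. Hence $\mathbb P(O_R)>1-\eta$.

*The AWGN channel, second step.* Choose numbers $0\le A_r\le C(r+1)$ with $\mathbb P(\gamma_o>A_r)\le\eta2^{-r}$. Put $W_0=\mathbf 1_{O_R}$ and $f_0=F_R$, and define
$$W_{r+1}=\frac1q\sum_l\mathbf 1\{\gamma_l\le A_r\}\min_{v'}W_r^{(v'\to l)},\qquad f_{r+1}=pf_r+A_r+1.$$
Then $0\le W_r\le1$ and $f_r\le Cp^r$. We claim that
$$b\big(\min(1,\ q^r\xi_RW_r)\big)\le f_r.\tag{12}$$
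This holds for $r=0$, since $b(0)\le0$. If it holds for $r$, then each child with $\gamma_l\le A_r$ has
$$X_l(f_{r+1})\ge\min\Big(1,\ q^r\xi_R\min_{v'}W_r^{(v'\to l)}\Big).$$
Summing over $l$ and applying item 2 of Lemma 2 proves (12) for $r+1$.

The minimum is $1$-Lipschitz in each argument. The Efron–Stein and Cauchy–Schwarz inequalities therefore give
$$\operatorname{Var}W_{r+1}\le\frac{p\operatorname{Var}W_r+\eta2^{-r}}{q},\qquad\mathbb EW_{r+1}\ge\mathbb EW_r-p\sqrt{\operatorname{Var}W_r}-\eta2^{-r}.$$
Since $\operatorname{Var}W_0\le\eta$ and $p<q$, the variances decay geometrically. Thus $\mathbb EW_r\ge1-C_2\sqrt\eta$ for all $r$, where $C_2$ depends only on $j$ and $k$. We choose $\eta$ so that $C_2\sqrt\eta\le\frac14$. Then $\mathbb P(W_r\ge\frac12)\ge\frac12$.

Let $r$ be the least integer with $q^r\xi_R\ge2$, so that $f_r\le C\rho^{-\theta}$. By (12), $\mathbb P(b(1)\le f_r)\ge\frac12$. Consequently
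$$\bar\nu_\epsilon\ge2^{-j}\,\mathbb P(\gamma_o\le-jf_r-2)\ge\exp(-C\rho^{-2\theta}).\qquad∎$$

### F. Completion of the proof

Suppose that $(\sigma,h)\in U$ and $\Phi=\Phi(\sigma,h)>0$. Let $\rho$ be a limit point of $\rho_\epsilon$ as $\epsilon\to0$. Testing the vector $x'$ of Lemma 1 gives
$$\Phi\le C\sqrt\rho,\qquad\Phi(\sigma,h')\ge\Phi-(h'-h)\rho\quad\text{for all }h'.$$
Thus $\rho>0$, so (7) eventually holds along the subsequence. Also $-\rho$ is a subgradient of $\Phi(\sigma,\cdot)$ at $h$. Lemmas 1, 4 and 6 now yield
$$\exp(-C\rho^{-1/\kappa})\le\Phi\le C\exp(-c\rho^{-1/\kappa}).$$
After shrinking $U$ so that $\Phi$ is small, this becomes
$$c\,L(\Phi)\le\rho\le C\,L(\Phi).\tag{13}$$
In particular, (13) holds for $\rho=-\partial_h\Phi$ at almost every $h$ with $\Phi>0$.

Let $\sigma_0=\sigma^*+\delta/2$. Then $\Phi(\sigma_0,-h)>0$ for $h\ge0$. Since $L(\Phi)\ge c\sqrt\Phi$, integrating (13) gives $\Phi(\sigma_0,-h)\ge ch^2$. Inserting this in (13) and integrating over $[h/2,h]$ gives $\Phi(\sigma_0,-h)\ge chL(h)$. Now put $\sigma=\sigma^*+\delta$ and $\phi=\Phi(\sigma,0)$. By (4) and Lipschitz continuity,
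$$c\,\delta L(\delta)\le\phi\le C\delta.\tag{14}$$
We use below that $L(\delta^a)=a^{-\kappa}L(\delta)$ for $a>0$.

*Proof of Theorem 1(b).* Let $x\in\mathcal Q$ satisfy $\lambda\cdot x\le0$, and take $h=\sqrt\delta$. Then $h\|x\|_1/n\le\Phi_n(\sigma,-h)$. The subgradient inequality at $-h$ and (13) give
$$\Phi(\sigma,-h)\le\phi+Ch\,L(\phi+h).$$
By (14), w.h.p. every such $x$ has $\|x\|_1/n\le CL(\delta)$.

For the lower bound, (13) shows that $\Phi(\sigma,h)$ decreases at rate at least $cL(\delta)$ for as long as it exceeds $\phi/3$. Hence $\Phi(\sigma,h_0)=\phi/3$ for some $0<h_0\le C\phi/L(\delta)$. For small $\delta$, this range of shifts lies inside $U$. By (1), every LP output satisfies $-\lambda\cdot\hat x/n\ge\frac23\Phi_n(\sigma,0)$. Therefore, w.h.p.,
$$h_0\,\frac{\|\hat x\|_1}{n}\ge\tfrac23\Phi_n(\sigma,0)-\Phi_n(\sigma,h_0)\ge\frac\phi4.$$
This gives $\|\hat x\|_1/n\ge cL(\delta)$. ∎

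*Proof of Theorem 1(c).* By Proposition 2, a nonzero degree-$M$ pseudocodeword has $\|z/M\|_1\ge cn/M$. By part (b), w.h.p. none of them has nonpositive cost if $CL(\delta)<c/M$. This holds for $\delta=\exp(-C'M^{1/\kappa})$ with $C'$ large, which proves the lower bound on $\sigma_M$.

For the upper bound, let $\rho$ be a limit point as above at $(\sigma,0)$. Lemmas 1 and 4 provide, w.h.p., a vector $x'\in\mathcal Q$ with
$$\lambda\cdot x'\le-\phi n/2,\qquad\|x'\|_1\ge\rho n/2,\qquad\|x'\|_2^2\le C\rho^2n.$$
Let $z=2\lceil Nx'\rceil$, as in Proposition 1. Then
$$\lambda\cdot z\le-N\phi n+2\|\lambda\|_1,$$
which is negative w.h.p. once $N\phi$ exceeds a suitable constant. By (14), it suffices that $M\ge C/(\delta L(\delta))$. By (13) we have $\rho\ge\phi$, so we may also assume that $N\rho\ge1$. Hence
$$w(z)\ge\frac{(N\rho n/2)^2}{2(CN^2\rho^2+1)\,n}\ge cn.$$
Taking $\delta=C(\log M)^\kappa/M$ proves the upper bound on $\sigma_M$. ∎

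**Corollary 1.** In the setting of Theorem 1, round the LP output to a nearest binary word. Then apply LP decoding again, treating this word as the output of a BSC. This decoder succeeds w.h.p. for all $\sigma\le\sigma^*+\delta_1$, for some $\delta_1>0$.

*Proof.* The rounded word has at most $2\|\hat x\|_1$ errors. By part (b) and the monotone coupling of the costs, this is w.h.p. at most $2CL(\delta_1)n$ for every $\sigma\le\sigma^*+\delta_1$. For small $\delta_1$, Proposition 2 shows that the erroneous positions carry less than half of the mass of any nonzero $x\in\mathcal K$. Every such $x$ therefore has positive cost in the second pass. ∎

A second LP pass was proposed in [17], where it improves provable performance guarantees for certain ensembles. In Corollary 1 the improvement is over the true LP threshold.

## IV. Examples and Discussion

For the two ensembles considered in [1], the exponents are as follows.

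| Ensemble | $\kappa$ on the AWGN channel | $\kappa$ on the BSC |
|---|---|---|
| $(3,6)$ | $\log5/\log4\approx1.161$ | $\log5/\log10\approx0.699$ |
| $(4,8)$ | $\log7/\log9\approx0.886$ | $\log7/\log21\approx0.639$ |

Lemma 6 shows where these exponents come from. A negative-cost vector in the cone can be scaled up until its largest entries meet the upper boundary. An entry $T$ times larger than the mean is supported by a canonical completion of depth about $\log T/\log q$. On the AWGN channel, one cost of order $-T^\theta$ pays for this structure, and such a cost has probability $\exp(-\Theta(T^{2\theta}))$. On the BSC, the structure is paid for by order $T^{1+\theta}$ bit flips. Arbitrarily tall peaks are thus available at a small positive density, and near the threshold a pseudocodeword needs them in order to have negative cost.

It is useful to compare Theorem 1 with [3, Proposition 49 and Corollary 50]. There, a single canonical completion gives AWGN-pseudoweight $O(n^\beta)$, where $\beta=2\theta/(1+\theta)<1$. Our exponents are $\kappa=1/\beta-\frac12$ on the AWGN channel and $\kappa=1-\beta/2$ on the BSC. The exponent of that sublinear bound therefore also governs the error per bit at the threshold. Pseudocodewords of sublinear pseudoweight are nevertheless not needed to locate the threshold. By part (c), failure just above it is witnessed in a fixed layer by a pseudocodeword of pseudoweight at least $cn$, with $c$ independent of $\delta$. This justifies the order of limits in [1] for the purpose of finding the threshold, provided that $M$ is afterwards sent to infinity.

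The continuity proved here concerns the $\ell_1$ error per bit, with $n\to\infty$ taken before $\delta\to0$. The block error probability jumps at $\sigma^*$. By Proposition 2, so does the proportion of coordinates in which the unrounded output differs from the transmitted word. We have not computed $\sigma^*$ or the constant factors in part (b). Finally, the two bounds in part (c) do not match, and the exact rate at which $\sigma_M$ approaches $\sigma^*$ remains open.
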